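\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newenvironment{Proof}{\noindent{\bf\underline{Proof:} }}
{\hspace*{\fill}\rule{2.5mm}{2.5mm}\vskip1em}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Oblivious Sampling of Trigonometric Polynomials:
$D(\ln D)^{1/2+o(1)}$ Points Suffice, and Are Needed for
Random Shifts of Small Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U$ be the Fourier matrix of $n$ sampling points and $D$ frequencies in
$\Z^d$. For independent uniform points, $U^*U$ is well-conditioned once
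$n\ge const\cdot D\ln D$, whatever the frequencies are. Gr\"ochenig,
P\"otscher and Rauhut suggested that random sampling cannot do better. For
large $D$ and $1/\ln D\le\varepsilon<1$ we construct
$n\le const\cdot\varepsilon^{-2}D\sqrt{\ln D}\,\ln\ln D$ dependent random
points, also drawn without knowledge of the frequencies, such that for each
frequency set $\|n^{-1}U^*U-I\|<\varepsilon$ with probability tending to one.
The points form a union of independently and uniformly shifted patterns of at
most $D/\ln D$ points each. We prove that among all designs of this form the
exponent $1/2$ of the logarithm is optimal. Independent points, with
arbitrary distributions, require the order $D\ln D$.
\end{abstract}

\section{Introduction}

Let $\Gamma\subset\Z^d$ be a set of $D$ frequencies, let $x_1,\dots,x_n$ be
points of the torus, and let $U$ be the $n\times D$ matrix with entries
$e^{2\pi i\gamma\cdot x_t}$. The condition number of $U^*U$ governs the
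reconstruction of a trigonometric polynomial with spectrum $\Gamma$ from its
samples. Improving on \cite{BG}, Gr\"ochenig, P\"otscher and Rauhut \cite{GPR}
proved that $const\cdot D\ln D$ independent uniform points make this
condition number close to one, with a constant that depends on neither
$\Gamma$ nor $d$. They suggested that this order is the best one available to
a probabilistic method. We study how far it can be lowered.

If the points may be adapted to $\Gamma$, then $O(D)$ of them give a bounded
condition number \cite{NOU}, by the solution of the Kadison--Singer problem
\cite{MSS}. The merit of the points in \cite{GPR} is that they are
\emph{oblivious}: one distribution serves every spectrum of size $D$. We keep
this requirement and obtain three results, all for large $D$.

(i) Independent oblivious points need the order $D\ln D$, even if they are not
identically distributed (Section \ref{S2}). So the suggestion of \cite{GPR} is
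correct for matrices with independent rows, which is their setting.

(ii) It fails for dependent points. In the main part (Section \ref{S3}) we
construct an oblivious design of $O(D\sqrt{\ln D}\,\ln\ln D)$ unweighted
points whose condition number is close to one with high probability. It is a
union of randomly shifted Bohr sets.

(iii) Every oblivious union of independently and uniformly shifted patterns,
each of at most $D/\ln D$ points, needs
$const\cdot D\sqrt{\ln D}\,(\ln\ln D)^{-3/2}$ points for a bounded condition
number (Section \ref{S4}). The patterns may have any joint distribution. This
class contains both the design of \cite{GPR} and ours.

We do not prove a corresponding lower bound for arbitrary dependent points.

The proofs draw on several known ideas. Sampling along a random progression in
order to sort frequencies into bins is standard for sparse Fourier transforms
\cite{HIKP}. Lemma \ref{prog} adapts the squaring argument for binary linear
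hashing \cite{ADMPT,JKZ}, and Lemma \ref{cluster} is modelled on the exclusion
of tangles in random graphs \cite{Bo}. The lower bounds use the second moment
method for random coverings \cite{Ka}, Raghavan's bound in the Freiman--Ruzsa
theorem \cite{Ra}, and the arithmetic Kakeya sets of Green and Ruzsa
\cite{GR}. That such sets overload the bins of a linear hash function was
shown in \cite{BCKKW}.

\textbf{Notation.} We write $\T=\mathbb R/\Z$ and $e(t)=e^{2\pi it}$, and
$|t|_\T$ is the distance from $t$ to $\Z$. The operator norm is $\|\cdot\|$.
The condition number of $U^*U$ is the ratio $\lambda_{\max}/\lambda_{\min}$
of its extreme eigenvalues, and is infinite if $U^*U$ is singular. Taking the
trace shows $\lambda_{\min}\le n$. By $|X|$ we denote cardinality or Lebesgue
measure, as appropriate. The letters $C,c$ stand for positive absolute
constants that may change from line to line.

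\section{Oblivious Sampling of Trigonometric Polynomials}\label{S2}

A \emph{design} is a random finite list of points $x_1,\dots,x_n\in\T^d$. Its
distribution may depend on $D$, $d$ and the desired accuracy. The spectrum
$\Gamma$ is chosen with knowledge of this distribution, but not of the
outcome. Randomness is essential: for fixed points, Dirichlet's theorem gives
a nonzero frequency whose column in $U$ is almost that of the frequency $0$.
The benchmark is \cite[Theorem 4.1 and (4.2)]{GPR}.

\begin{Theorem}[Gr\"ochenig, P\"otscher, Rauhut]\label{old}
Let $\varepsilon,\delta\in(0,1)$, and let $x_1,\dots,x_n$ be independent and
uniform with $n\ge3e\varepsilon^{-2}D[\ln(D/\delta)+2-\ln(e-1)]$. For each
$\Gamma$ of size $D$ we have $\|n^{-1}U^*U-I\|<\varepsilon$ with probability
at least $1-\delta$.
\end{Theorem}

We first ask whether other distributions of independent points do better. For
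lower bounds we may assume $d=1$, by taking $\Gamma$ on the first coordinate
axis. We may also multiply all points by a positive integer, since this
amounts to dilating $\Gamma$. The familiar obstruction is a gap in the sample.
We state it in a form that will also serve in Section \ref{S4}.

\begin{lemma}\label{gap}
Let $d=1$, $1\le h<D$ and $\mathcal I=[0,h/D]$.

(a) If $\Gamma=\{1,\dots,D\}$ and some arc of length $h/D$ contains no
sampling point, then the condition number of $U^*U$ is at least $ch$.

(b) Let $P_1,\dots,P_M$ be fixed lists in $\T$ of total length at most $LD$,
with $m_b:=h|P_b|/D\le1/2$. Put
\[
\mu=\sum_bm_b^2,\qquad
\nu_b^2=\sum_{k\ne0}|\widehat{1_{\mathcal I}}(k)|^4
\Big|\sum_{x\in P_b}e(kx)\Big|^4 .
\]
If $\beta_1,\dots,\beta_M$ are independent and uniform, then
$\bigcup_b(P_b+\beta_b)$ misses some arc of length $h/D$ with probability at
least $e^{-7\mu}(1-e^{hL}\sum_b\nu_b)$.
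\end{lemma}

\begin{Proof}
(a) The polynomial $f(x)=D^{-1/2}\sum_{\gamma=1}^De(\gamma x)$ has norm one.
It satisfies $|f(x)|^2\ge D/3$ for $|x|_\T\le1/(2D)$, and
$|f(x)|^2\le1/(4D|x|_\T^2)$ everywhere. By the first bound, every arc of
length $1/D$ contains at most $3\lambda_{\max}/D$ points. Centering $f$ in the
gap, we get $\lambda_{\min}\le C\lambda_{\max}\sum_{k\ge0}(h/2+k)^{-2}$.

(b) Let $E_b=P_b+\mathcal I$, $e_b=|E_b|\le m_b$ and
$o_b(y)=|E_b\cap(E_b+y)|\le e_b$. Let $Z$ be the measure of the complement of
$\bigcup_b(E_b+\beta_b)$. There is a gap if $Z>0$. Using
$(1-e_b)^{-2}\le1+6e_b$ we obtain
\[
\frac{\E Z^2}{(\E Z)^2}=\int_\T\prod_b\frac{1-2e_b+o_b(y)}{(1-e_b)^2}\,dy
\le e^{6\mu}\int_\T\exp\Big(\sum_bo_b(y)\Big)dy .
\]
The function $o_b$ is at most the autocorrelation of
$\sum_{x\in P_b}1_{x+\mathcal I}$. This autocorrelation has the form
$m_b^2+c_b$ with $\|c_b\|_2=\nu_b$. Hence
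$\sum_bo_b\le\mu+\min(hL,\sum_b|c_b|)$, and the ratio is at most
$e^{7\mu}(1+e^{hL}\sum_b\nu_b)$. Now use $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$.
\end{Proof}

We will apply part (b) together with
$\sum_k|\widehat{1_{\mathcal I}}(k)|^4\le(h/D)^3$.

\begin{Theorem}\label{indep}
For every $\kappa\ge1$ there are $c_\kappa>0$ and $D_\kappa$ with the
following property. If $D\ge D_\kappa$ and $x_1,\dots,x_n\in\T^d$ are
independent with $n\le c_\kappa D\ln D$, then for some $\Gamma$ of size $D$
the condition number of $U^*U$ exceeds $\kappa$ with probability at least
$1/2$.
\end{Theorem}

\begin{Proof}
Let $d=1$, and let $\pi_t$ be the total mass of the atoms of $x_t$. Fix $m$,
and consider the Fourier coefficients of the laws at $u,2u,\dots,mu$. By almost
periodicity, those of the atomic parts are all within $1/m$ of the respective
$\pi_t$ for a set of $u\in\mathbb N$ of positive lower density. By Wiener's
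lemma, those of the continuous parts are all below $1/m$ outside a set of
density zero. So along some sequence of integers $u$, the points $ux_t$
converge in law to independent points that equal $0$ with probability $\pi_t$
and are uniform otherwise.

Take $h=C\kappa$ and $L=(\ln D)/(4h)$, and let $n\le LD$. For $n$ lists of
length one we have $\mu\le h^2L/D$ and
$e^{hL}\sum_b\nu_b\le h^{3/2}LD^{-1/4}$. By Lemma \ref{gap}(b), the limiting
points therefore miss a closed arc of length $h/(3D)$ with probability
$1-o(1)$. This is an open condition, so for some $u$ it holds for the points
$ux_t$ with probability at least $1/2$. Apply Lemma \ref{gap}(a).
\end{Proof}

We now allow dependence. A \emph{shifted design} is a list of the form
\[
(P_1+\beta_1)\cup\dots\cup(P_M+\beta_M),\qquad|P_b|\le D/\ln D .
\]
Here the \emph{patterns} $P_b$ are finite lists in $\T^d$ with an arbitrary
joint distribution. The shifts $\beta_b$ are uniform on $\T^d$, independent of
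each other and of the patterns. One-point patterns give the design of Theorem
\ref{old}.

\section{A Design With Fewer Points}\label{S3}

\subsection{The Construction and the Main Result}

Let $a\in\mathbb N$ and $C_1$ be large absolute constants, chosen in this
order, and set
\begin{gather*}
\ell=\lceil\ln D\rceil,\qquad s=\lceil\sqrt\ell\,\rceil,\qquad p=\ell^a,
\qquad Q=p^{50s},\qquad N=9^{s^2}D,\\
L=\lceil C_1\varepsilon^{-2}s\ln\ell\rceil,\qquad M=LQ .
\end{gather*}
Let $J$ be the disjoint union of index sets $J_0,J_1,J_2$ of sizes
$2s,48s,2s$. Put $q_i=3^s$ for $i\in J_0$ and $q_i=p$ otherwise, so that
$\prod_iq_i=QN/D$. Draw
\[
\alpha,\beta_b\in\T^d,\qquad\theta_i,\omega_{bi}\in\T
\qquad(i\in J,\ 1\le b\le M)
\]
independently and uniformly. For $j\in\Z$ define
\[
\rho_b(j)=\max\Big\{\frac{|j|}N,\ \max_{i\in J}
q_i|j\theta_i-\omega_{bi}|_\T\Big\},\qquad x_{bj}=j\alpha+\beta_b .
\]
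The design consists of the points $x_{bj}$ with $1\le b\le M$ and
$\rho_b(j)\le1/2$. We call $b$ the \emph{block} of $x_{bj}$. If there are no
such points, or more than $2LD$, or more than $D/\ln D$ in one block, we use a
single uniform point instead. This rule does not involve the $\beta_b$, so the
result is a shifted design.

\begin{Theorem}\label{main}
There are absolute constants $C$ and $D_0$ such that the following holds for
$D\ge D_0$, $d\ge1$ and $1/\ln D\le\varepsilon<1$. The design above has
\[
n\le C\varepsilon^{-2}D\sqrt{\ln D}\,\ln\ln D
\]
points. For every $\Gamma\subset\Z^d$ of size $D$, with probability at least
$1-C/\ln D$,
\[
\|n^{-1}U^*U-I\|<\varepsilon ,
\]
and the condition number of $U^*U$ is then at most
$(1+\varepsilon)/(1-\varepsilon)$.
\end{Theorem}

\subsubsection{Comparison With Earlier Work}

The published bounds known to us for the condition number of an oblivious
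design all require at least the order $D\ln D$. This is the order given by the
matrix inequalities of Rudelson \cite{Ru} and Tropp \cite{Tr}, and by Theorem
\ref{indep} no inequality for independent rows can lower it. Unions of random
rank-1 lattices \cite{Kae} are dependent designs with logarithmic
oversampling; the guarantee in \cite{Kae} is invertibility. The $O(D)$ points
of \cite{NOU} depend on $\Gamma$.

Theorem \ref{main} gains a factor $\sqrt{\ln D}/\ln\ln D$. Like Theorem
\ref{old}, it uses equal weights and restricts neither $d$ nor the size of the
frequencies. On the other hand, our constants are very large and our failure
probability decays slowly. The result concerns the order of growth, and
Theorem \ref{old} remains preferable at practical values of $D$.

\subsection{Preliminaries}

The idea of the proof is as follows. The design is almost invariant under
$De^{-O(s\ln\ell)}$ translations. For polynomials with evenly spread
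coefficients, this reduces the dimension in the matrix inequalities from $D$ to
$e^{O(s\ln\ell)}$. It also splits $\Gamma$ into many small bins, and the
difficulty is to exclude even one bad bin. We do this by showing that the
energies of any polynomial on the $M$ blocks can be imitated by a mixture of
evenly spread polynomials.

Fix $\Gamma$, and ignore the replacement rule until the end. We take $D$ large
in terms of $a$ and $C_1$. In particular $L\le\ell^3$ and
$D^3\le N\le D^{3.5}$. We write $\ell^{O(s)}$ for a quantity bounded by
$\ell^{Cs}$ with $C$ \emph{independent of $a$ and $C_1$}. We choose $a\ge3$ so
large that each of the finitely many such quantities below is at most
$p^{s/2}$. Put
\[
\phi_{bj}=D^{-1/2}\big(e(-\gamma\cdot x_{bj})\big)_{\gamma\in\Gamma},\qquad
K(x)=\frac1D\sum_{\gamma\in\Gamma}e(\gamma\cdot x),\qquad
\xi_\gamma=\gamma\cdot\alpha .
\]
Then $\phi_{bj}^*\phi_{b'j'}=K(x_{bj}-x_{b'j'})$ and $\int|K|^2=1/D$. For
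$u\in\Z$ let $|u|_\theta=\max\{|u|/N,\max_iq_i|u\theta_i|_\T\}$, so that
$|\rho_b(j+u)-\rho_b(j)|\le|u|_\theta$. We need the enlarged windows
\[
W_b=\{j:\rho_b(j)\le\tfrac12+\ell^{-2}\},\qquad
W_b^+=\{j:\rho_b(j)\le\tfrac12+2\ell^{-2}\}.
\]
Averaging over the $\omega_{bi}$ gives, for $|t-\frac12|\le2\ell^{-2}$ and
every $\theta$,
\begin{equation}\label{size}
\E_\omega\#\{j:\rho_b(j)\le t\}
=(2\lfloor tN\rfloor+1)\prod_i\frac{2t}{q_i}
=\big(1+O(\ell^{-3/2})\big)\frac DQ .
\end{equation}

We use four standard inequalities. Let $\eta_b$ be independent random signs,
let $C_b$ be Hermitian $m\times m$ matrices, and let
$\zeta=\sup_{t\in\mathcal T}|\sum_b\eta_bt_b|$, where $\|t\|_2\le v$ on
$\mathcal T$. Let $X_b$ be i.i.d.\ random $D\times D$ matrices with
$0\le X_b\le2I$ and $\|\sum_b\E X_b\|\le\mu$, and let
$\delta=\|\sum_b(X_b-\E X_b)\|$. For $x>0$,
\begin{align}
\E\tr\exp\Big(x\sum_b\eta_bC_b\Big)
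&\le m\exp\Big(\frac{x^2}2\Big\|\sum_bC_b^2\Big\|\Big),\label{mgf}\\
\Prob\Big(\Big\|\sum_bX_b\Big\|\ge x\Big)&\le D(e\mu/x)^{x/2}
\qquad(x\ge\mu),\label{chernoff}\\
\Prob(\zeta\ge\E\zeta+xv)&\le Ce^{-cx^2},\label{tal1}\\
\Prob\big(\delta\ge2\E\delta+C\sqrt{\mu x}+Cx\big)&\le e^{-x}.\label{tal2}
\end{align}
For the first two see \cite{Tr}. The last two are Talagrand's inequalities for
Rademacher and for empirical processes; see \cite{BLM}.

\subsection{Averages Along Random Progressions}

For a function $F$ on $\T$ let
$S_iF(y)=q_i^{-1}\sum_{k=0}^{q_i-1}F(y-k\theta_i)$. For $J'\subset J$ write
$S_{J'}=\prod_{i\in J'}S_i$.

\begin{lemma}\label{prog}
Let $J'\subset J$ consist of $m$ indices with a common value $q_i=q$. Let
$F\ge0$ be a fixed $D^{10}$-Lipschitz function on $\T$, let $H\ge2$, and let
$t\in\{1,\dots,m\}$. With probability at least $1-(m/H)^t$,
\[
\|S_{J'}F\|_\infty\le\frac1D+(mqH)^{C\ln\ell}
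\max\big\{\|F\|_1,\ q^{t-1-m}\|F\|_\infty\big\}.
\]
\end{lemma}

\begin{Proof}
Apply the operators one at a time, and let $G$ be the current function. Then
$S_iG\le G_1/q+G_2$, where $G_1(y)$ and $G_2(y)$ are the largest and second
largest of the $q$ values $G(y-k\theta_i)$. For $r\ge1$ we have
$\|G_1\|_{2r}\le q^{1/(2r)}\|G\|_{2r}$. For uniform $y$ the points
$y-k\theta_i$ are pairwise independent, so
$\E\|G_2\|_{2r}^{2r}\le q^2\|G\|_r^{2r}$. Call the step \emph{good} if
\begin{equation}\label{good}
\|S_iG\|_{2r}\le q^{-1+1/(2r)}\|G\|_{2r}+qH\|G\|_r
\qquad(r=1,2,4,\dots).
\end{equation}
By Markov's inequality, a step is bad with conditional probability at most
$\sum_rH^{-2r}\le1/H$. So with probability at least $1-(m/H)^t$ there are at
least $m-t+1$ good steps.

Let $B_g=\max\{\|F\|_1,q^{-g}\|F\|_\infty\}$. We claim that after $g$ good
steps
\[
\|G\|_r\le(1+gq^2H)^k\,\|F\|_1^{1/r}B_g^{1-1/r}\qquad(r=2^k,\ k\ge0).
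\]
This is clear for $g=0$ and for $k=0$, and no step increases any of these
norms. For a good step, insert the claim into \eqref{good} and use
$\|F\|_1\le B_g\le qB_{g+1}$. The new $L^{2r}$ norm is at most
$\|F\|_1^{1/(2r)}B_{g+1}^{1-1/(2r)}$ times
\[
(1+gq^2H)^{k+1}+q^2H(1+gq^2H)^k\le(1+(g+1)q^2H)^{k+1}.
\]
This proves the claim.

Finally, $G=S_{J'}F$ is $D^{10}$-Lipschitz. If $\|G\|_\infty\ge1/D$, then
$G\ge\|G\|_\infty/2$ on an arc of length $D^{-11}$. Thus
$\|G\|_\infty\le4\|G\|_{2^k}$ for the least $k$ with $2^k\ge11\log_2D$.
\end{Proof}

Consider $F_0(y)=(N/D)\sum_\gamma(1-N|y-\xi_\gamma|_\T)_+$, which has integral
one. The differences $\xi_\gamma-\xi_{\gamma'}$ are uniform. So with
probability $1-O(1/D)$ the summands have disjoint supports, and then
$\|F_0\|_\infty\le N/D=(3^s)^{2s}$. Lemma \ref{prog} with $t=1$ and $H=\ell^2$
shows that, with probability at least $1-C/\ell$,
\begin{equation}\tag{A}
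\|S_{J_0}F_0\|_\infty\le\ell^{O(s)}.
\end{equation}
This event depends only on $\alpha$ and $(\theta_i)_{i\in J_0}$.

\subsection{The Structure of the Gram Matrix}

Throughout this subsection we fix $\alpha$ and $(\theta_i)_{i\in J_0}$
satisfying (A). Probabilities refer to the remaining variables.

For a finitely supported sequence $h$ let $\hat h(y)=\sum_vh(v)e(-vy)$. Every
submatrix of the Toeplitz matrix $(h(j-j'))$ has norm at most
$\|\hat h\|_\infty$. Let $T$ be the trapezoidal function that equals $1$ on
$[-2,2]$ and $0$ outside $[-3,3]$. Given $z\in\T^d$ and $\omega\in\T^J$, put
$T_i(v)=T(q_i|v\theta_i-\omega_i|_\T)$ and
\[
h_0(v)=K(v\alpha+z)\,T(v/N)\prod_{i\in J_0}T_i(v),\qquad
h_1=h_0\prod_{i\in J_1}T_i,\qquad h_2=h_1\prod_{i\in J_2}T_i .
\]
For $z=\beta_b-\beta_{b'}$ and $\omega=\omega_b-\omega_{b'}$ all cutoffs equal
one on $W_b^+-W_{b'}^+$. Hence
\begin{equation}\label{toep}
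\phi_{bj}^*\phi_{b'j'}=h_2(j-j')\qquad(j\in W_b^+,\ j'\in W_{b'}^+).
\end{equation}

The Fourier transform of $T$ satisfies $|\hat T(x)|\le C/(1+x^2)$. Expand
$T_i(v)=\sum_kq_i^{-1}\hat T(k/q_i)e(k(v\theta_i-\omega_i))$ and split the sum
into runs of length $q_i$. This shows that $|\widehat{hT_i}|$ is at most $C$
times an average of translates of $S_i|\hat h|$. Consequently
\begin{equation}\label{mult}
\Big\|\Big(h\prod_{i\in J'}T_i\Big)^{\wedge}\Big\|_\infty
\le C^{|J'|}\,\big\|S_{J'}|\hat h|\big\|_\infty .
\end{equation}
Similarly, by Poisson summation, the transform of $K(v\alpha+z)T(v/N)$ is
bounded in modulus by $C\sum_k(1+k^2)^{-1}F_0(y-k/N)$. Thus (A) gives,
simultaneously for all $z$ and $\omega$,
\begin{equation}\label{crude}
\|h_0\|_2\le\|\hat h_0\|_\infty\le\ell^{O(s)},\qquad
\|\hat h_1\|_\infty\le\ell^{O(s)}.
\end{equation}

Call a tuple of integers $(v_1,\dots,v_m)$ \emph{free} if it satisfies no
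nontrivial relation $\sum_kc_kv_k=0$ with integers $|c_k|\le p$. A free
$m$-tuple stays free when an integer is appended, with at most $p(2p+1)^m$
exceptions. For a free tuple and arcs $\mathcal I_k$ of length at most $6/p$,
\begin{equation}\label{free}
\Prob(v_k\theta_i\in\mathcal I_k\text{ for }k=1,\dots,m)\le(C/p)^m
\qquad(i\in J_1\cup J_2).
\end{equation}
Indeed, each indicator is majorized by a multiple of a translated Fej\'er
kernel with degree at most $p$ and integral at most $C/p$. Only the constant
terms contribute to the expectation of the product.

Set $\tau=p^{-5}$. Entries of the Gram matrix below this threshold are
negligible within each pair of blocks.

\begin{lemma}\label{gram}
With probability at least $1-p^{-s}$ the following hold.

{\rm(B)} For all values of $\beta_b$ and $\omega_b$ we have
$\|\sum_{j\in W_b^+}\phi_{bj}\phi_{bj}^*\|\le2$. (This is a property of
$\alpha$ and $\theta$ alone.)

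{\rm(C)} For all $b,b'$, the matrix
$(\phi_{bj}^*\phi_{b'j'})_{j\in W_b,\,j'\in W_{b'}}$ has norm at most $2/p$
once its entries of modulus at least $\tau$ are replaced by zero.
\end{lemma}

\begin{Proof}
Fix $z$ and $\omega$. Let $\Xi$ be the sum of $|h_1(v_1)h_1(v_2)h_1(v_3)|^2$
over all free triples. By \eqref{crude} and \eqref{free},
$\E\,\Xi\le\ell^{O(s)}p^{-144s}$. So $\Xi\le\ell^{O(s)}p^{-24s}$, except with
probability $p^{-120s}$.

Let $\Omega$ consist of $p^4$ integers at which $|h_1|$ is largest, and let
$g=h_11_{\Z\setminus\Omega}$. When a free triple is chosen term by term, at
most $p^4$ values are excluded at each step. Hence $\Xi\ge\|g\|_2^6$, and we
obtain
\[
\|\hat g\|_1\le\|g\|_2\le\ell^{O(s)}p^{-4s}<\tau,\qquad
\|\hat g\|_\infty\le\|\hat h_1\|_\infty+p^4\le\ell^{O(s)} .
\]
The function $|\hat g|$ is $CN^2$-Lipschitz and does not depend on
$(\theta_i)_{i\in J_2}$. Apply Lemma \ref{prog} to it with $J'=J_2$, $t=s$ and
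$H=2sp^{150}$. Here $(mqH)^{C\ln\ell}\le\ell^s$ for large $D$. By
\eqref{mult}, except with probability $p^{-150s}$,
\[
\|(h_21_{\Z\setminus\Omega})^\wedge\|_\infty\le\ell^{O(s)}p^{-s}\le1/p .
\]
Outside $\Omega$ we have $|h_2|\le|g|<\tau$. The terms in $\Omega$ with
$|h_2|<\tau$ contribute at most $p^4\tau=1/p$. Therefore
\begin{equation}\label{small}
\|(h_21_{\{|h_2|<\tau\}})^\wedge\|_\infty\le2/p .
\end{equation}
Condition on all $\beta_b,\omega_b$ and take a union bound over the
$M^2\le\ell^6p^{100s}$ pairs. In view of \eqref{toep}, this proves (C).

For (B) take $z=0$ and $\omega=0$. By \eqref{crude}, at most
$\ell^{O(s)}\tau^{-2}$ integers $v\ne0$ have $|h_0(v)|\ge\tau$. Each has
$h_1(v)\ne0$ with probability at most $(6/p)^{48s}$. So, except with
probability $p^{-2s}$, \eqref{small} holds and $h_2(0)=1$ is the only value of
modulus at least $\tau$. Then $\|\hat h_2\|_\infty\le1+2/p$, and \eqref{toep}
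with $b=b'$ gives (B).
\end{Proof}

We turn to the large entries. Two indices $(b,j)$ and $(b',j')$ in
$\{1,\dots,M\}\times\Z$ are \emph{adjacent} if
$|K(x_{bj}-x_{b'j'})|\ge\tau$. Every index is adjacent to itself. Let
$\mathcal X=\{(b,j):j\in W_b\}$, and define $\mathcal X^+$ likewise from the
$W_b^+$. Two elements of $\mathcal X$ are \emph{linked} if some element of
$\mathcal X$ is adjacent to both. For a set $\mathcal A$ of blocks, the
\emph{$\mathcal A$-clusters} are the connected components of
$\{(b,j)\in\mathcal X:b\in\mathcal A\}$ under linking.

\begin{lemma}\label{cluster}
With probability at least $1-p^{-s}$ the following holds.

{\rm(D)} Whenever $|\mathcal A|\le s$, every $\mathcal A$-cluster has at most
$sp^3$ elements.
\end{lemma}

\begin{Proof}
We show that a large cluster produces many copies of a configuration whose
expected number is small.

In a sequence of indices, call the first entry from each block its \emph{base
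point}, and call the other entries \emph{returns}. The \emph{displacement} of a
return $(b,j)$ is $j-j_b$, where $(b,j_b)$ is the base point. Let $v_1$ be the
displacement of the first return. At any stage of the sequence, the
\emph{known} indices are the $(b,j_b+v)$ with $(b,j_b)$ a base point listed so
far and $v\in\mathcal R$. Here $\mathcal R=\{0\}$ until the first return has
been listed, and afterwards
$\mathcal R=\{v:(v_1,v)\text{ is not free}\}$. For $v_1\ne0$ the latter set
contains $0$ and $v_1$ and has at most $p^3$ elements. A \emph{chain} is a
sequence of at most $2s+3$ indices such that
\begin{itemize}
\item each entry after the first is adjacent to a previously known index;
\item there are exactly two returns, the second is the last entry, and their
displacements $(v_1,v_2)$ are free.
\end{itemize}

Suppose that an $\mathcal A$-cluster has more than $sp^3$ elements. Start a
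sequence at any of them. Until the second return, at most $sp^3$ elements of
the cluster are known. So a known element of the cluster is linked to an
unknown one, say $x'$, through some $y\in\mathcal X$. Append $y$ if it is
unknown, and then append $x'$ if it is still unknown. Repeat, stopping at the
second return. Only unknown indices are appended, so $v_1\neq0$ and
$(v_1,v_2)$ is free. Each round produces a return or lists a new block of
$\mathcal A$, so there are at most $s+1$ rounds. We have found a chain in
$\mathcal X$.

Adding the same integer $u$ to every $j$ maps chains to chains. If
$|u|_\theta\le\ell^{-2}$, the new chain lies in $\mathcal X^+$. By the box
principle there are at least $N\ell^{-2}/\prod_i(q_i\ell^2)$ such $u$. Thus,
if (D) fails, $\mathcal X^+$ contains at least $D/(Q\ell^{O(s)})$ chains.

We now bound the expected number of chains in $\mathcal X^+$. Define $W_b^0$
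like $W_b^+$, but without the conditions for $i\in J_1\cup J_2$. As in
\eqref{size}, $\E|W_b^0|\le2D$. First we count, entry by entry, the chains all
of whose entries $(b,j)$ have $j\in W_b^0$. The expected number of first
entries is at most $2DM$. At any later stage at most $p^4$ indices are known.

For a new block $b$, the variables $\beta_b,\omega_b$ are independent of those
used so far, and $\{|K|\ge\tau\}$ has measure at most $p^{10}/D$. So the
conditional expected number of extensions by a base point is at most
$2Mp^{14}$. For an old block $b$ and any $x\in\T^d$, \eqref{crude} with
$z=\beta_b-x$ and $\omega=\omega_b$ gives
$\sum_{j\in W_b^0}|K(x_{bj}-x)|^2\le\ell^{O(s)}$. So there are always at most
$\ell^{O(s)}p^{14}$ extensions by a return. Hence the expected number of these
chains with $m$ blocks is at most $\ell^{O(s)}DM^mp^{14(m+1)}$, where
$m+1\le3s$.

This count did not involve $\theta_i$ or $\omega_{bi}$ for $i\in J_1\cup J_2$.
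For such a chain to lie in $\mathcal X^+$ we need
$|v_1\theta_i|_\T,|v_2\theta_i|_\T\le2/p$ for all these $i$. By \eqref{free}
this has probability at most $\ell^{O(s)}Q^{-2}$. Given $\theta$, the $m$ base
points lie in $\mathcal X^+$ with probability at most $(2/Q)^m$. As
$M/Q\le\ell^3$, the expected number of chains in $\mathcal X^+$ is at most
$\ell^{O(s)}p^{42s}DQ^{-2}$. By Markov's inequality, (D) fails with probability
at most $\ell^{O(s)}p^{42s}/Q\le p^{-s}$.
\end{Proof}

\subsection{Localization in Frequency}

Let $\Delta_u=\operatorname{diag}(e(-u\xi_\gamma))$, so that
$\Delta_u\phi_{bj}=\phi_{b,j+u}$. Put $R=p^{51s}$.

\begin{lemma}\label{bins}
There are a probability distribution $\psi$ on $\Z$ and real diagonal matrices
$Z_y$, $y\in\T$, depending only on $\Gamma,\alpha,\theta$, such that
\begin{equation}\label{avg}
\int_\T Z_y^2\,dy=I,\qquad
\sum_u\psi(u)\Delta_uY\Delta_u^*=\int_\T Z_yYZ_y\,dy\quad\text{for all }Y .
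\end{equation}
The supports $\Gamma_y\subset\Gamma$ of the $Z_y$ take at most $D^4$ values,
and {\rm(A)} implies $|\Gamma_y|\le R$. With probability at least $1-C/\ell$,
\begin{equation}\tag{E}
\psi\{u:|u|_\theta>\ell^{-7}\}\le\ell^{-5}.
\end{equation}
\end{lemma}

\begin{Proof}
Put $q_i'=\ell^{14}q_i$ and $N'=\ell^{-14}N$. Let $\chi(y)$ be the number of
$k\in\prod_i\{0,\dots,q_i'-1\}$ with $y-k\cdot\theta\in[0,1/N')$ modulo one.
Define
\[
\psi(u)=|\hat\chi(u)|^2/\|\chi\|_2^2,\qquad
Z_y=\operatorname{diag}\big(\chi(y-\xi_\gamma)\big)/\|\chi\|_2 .
\]
Then \eqref{avg} is Parseval's identity, entry by entry. The map
$y\mapsto Z_y$ is piecewise constant with at most $2D\prod_iq_i'\le D^4$ jumps.
The function $\sum_\gamma\chi(y-\xi_\gamma)$ is bounded by a sum of
$\ell^{O(s)}Q$ translates of $S_{J_0}F_0$. So (A) gives
$|\Gamma_y|\le\ell^{O(s)}Q\le R$.

As $\chi$ is integer-valued, $\|\chi\|_2^2\ge\|\chi\|_1=\prod_iq_i'/N'$. Hence
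\[
\psi(u)\le\frac{N'\sin^2(\pi u/N')}{\pi^2u^2}
\prod_{i\in J}\frac{\sin^2(\pi q_i'u\theta_i)}{q_i'\sin^2(\pi u\theta_i)} .
\]
The first factor is a probability distribution on $\Z$ that gives mass at most
$C\ell^{-7}$ to $|u|>\ell^{-7}N$. For $u\ne0$ the other factors are
independent with mean one. The event $q_i|u\theta_i|_\T>\ell^{-7}$ contributes
at most $\ell^{-7}$ to the $i$th mean. So the left side of (E) has expectation
at most $Cs\ell^{-7}$, and Markov's inequality applies.
\end{Proof}

\subsection{Proof of Theorem \ref{main}}

Let $w:[0,\infty)\to[0,1]$ be $\ell^2$-Lipschitz, equal to $1$ on
$[0,\frac12-\ell^{-2}]$, and equal to $0$ beyond $\frac12+\ell^{-2}$. Let
$\Phi_b$ be the matrix with columns $w(\rho_b(j))^{1/2}\phi_{bj}$, $j\in W_b$,
and put
\[
A_b=\Phi_b\Phi_b^*,\qquad Y=\sum_b\eta_bA_b,\qquad
\sigma^2=1+\Big\|\sum_bA_b\Big\| .
\]
The main step is a bound for $Y$ in which $\ln R$ replaces $\ln D$.

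\begin{proposition}\label{rad}
Fix an outcome of the construction that satisfies {\rm(A)--(E)} and
\begin{equation}\tag{F}
\Big\|\sum_b\sum_{j\in W_b^+}\phi_{bj}\phi_{bj}^*\Big\|\le\ell^4 .
\end{equation}
Then $\E_\eta\|Y\|\le C\sigma\sqrt{\ln R}$.
\end{proposition}

\begin{Proof}
By (B) we have $0\le A_b\le2I$, and so $\|\sum_bA_b^2\|\le2\sigma^2$. The same
holds for principal submatrices.

\emph{Step 1: bins.} If $|u|_\theta\le\ell^{-7}$, then
$|w(\rho_b(j-u))-w(\rho_b(j))|\le\ell^{-5}1_{W_b^+}(j)$. So (F) gives
$\|\Delta_uY\Delta_u^*-Y\|\le1/\ell$. For other $u$ this norm is at most
$2\ell^4$. By (E), the average $\tilde Y$ in \eqref{avg} satisfies
$\|\tilde Y-Y\|\le1$. Let $Y_y$ be the principal submatrix of $Y$ on
$\Gamma_y$. From \eqref{avg} and \eqref{mgf} we get
\begin{equation}\label{step1}
\|Y\|\le1+\max_y\|Y_y\|,\qquad\E\|Y_y\|\le C\sigma\sqrt{\ln R}.
\end{equation}

\emph{Step 2: evenly spread vectors.} Let
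\[
\mathcal F=\{f\in\mathbb C^\Gamma:\|f\|_2\le1,\ \|f\|_\infty^2\le R/D\},
\qquad\zeta=\sup_{f\in\mathcal F}|f^*Yf| .
\]
For $f\in\mathcal F$ we have $f^*\tilde Yf=\tr(VY)$, where
$V=\int Z_yff^*Z_y\,dy\ge0$ and $\tr V\le1$. Moreover $\|V\|\le R^2/D$, because
$|g^*Z_yf|^2\le\|Z_yg\|_2^2\,|\Gamma_y|\,\|f\|_\infty^2$ for every $g$. By
Jensen's inequality,
\[
\cosh(xf^*\tilde Yf)\le1+\tr(V\cosh xY)\le1+R^2D^{-1}\tr\cosh xY .
\]
The right side does not depend on $f$, and by \eqref{mgf} its mean is at most
$1+R^2e^{x^2\sigma^2}$. The choice $x=\sqrt{\ln R}/\sigma$ yields
\begin{equation}\label{step2}
\E\zeta\le C\sigma\sqrt{\ln R}.
\end{equation}

\emph{Step 3: imitating an arbitrary vector.} Write $t(f)=(f^*A_bf)_{b\le M}$,
so that $f^*Yf=\langle\eta,t(f)\rangle$. We claim that for every unit vector
$f$ there is a vector $t'(f)$, not depending on the signs, with
\begin{equation}\label{step3}
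\|t(f)-t'(f)\|_2\le8\sigma/\sqrt s,\qquad
|\langle\eta,t'(f)\rangle|\le6\zeta .
\end{equation}

Start with $g=f$. While some $b$ has $g^*A_bg>2/s$, replace $g$ by $g-A_bg/2$.
This lowers $\|g\|_2^2$ by at least $g^*A_bg/2>1/s$, so there are at most $s$
steps. We arrive at $f=f_1+g$, where $\|f_1\|_2\le2$,
$\|\Phi_b^*g\|_2^2\le2/s$ for all $b$, and
\[
f_1=\Phi_{\mathcal A}z,\qquad
\Phi_{\mathcal A}=(\Phi_b)_{b\in\mathcal A},\qquad
|\mathcal A|\le s,\qquad\|z\|_2\le s .
\]
Since
$|t_b(f)-t_b(f_1)|\le\|\Phi_b^*g\|_2(\|\Phi_b^*f\|_2+\|\Phi_b^*f_1\|_2)$, we
have
\begin{equation}\label{greedy}
\|t(f)-t(f_1)\|_2\le3\sigma\sqrt{2/s}.
\end{equation}

Split $z=\sum_\nu z^\nu$ according to the $\mathcal A$-clusters. Put
$f^\nu=\Phi_{\mathcal A}z^\nu$ and $t'(f)=\sum_\nu t(f^\nu)$. By (C), each
$\Phi_b^*\Phi_{b'}$ is within $2/p$ of a matrix supported on adjacent pairs,
and by (B) its norm is at most $2$. It follows that
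$\Phi_{\mathcal A}^*\Phi_{\mathcal A}$ and every
$\Phi_{\mathcal A}^*A_b\Phi_{\mathcal A}$, $b\le M$, are within $Cs/p$ of
matrices supported on linked pairs. Such matrices do not couple different
clusters. As $Cs^3/p\le1/s$, we obtain
\[
\sum_\nu\|f^\nu\|_2^2\le\|f_1\|_2^2+1\le5,\qquad
\|t(f_1)-t'(f)\|_\infty\le1/s .
\]
Also $\|t(f_1)-t'(f)\|_1\le9\sigma^2$. Hence
$\|t(f_1)-t'(f)\|_2\le3\sigma/\sqrt s$, and with \eqref{greedy} this gives the
first part of \eqref{step3}.

By (D) we have
$\|f^\nu\|_\infty^2\le\|z^\nu\|_1^2/D\le sp^3\|z^\nu\|_2^2/D$. Put
$m_\nu=\|f^\nu\|_2^2+\|z^\nu\|_2^2/s^2$. Then
$f^\nu\in\sqrt{m_\nu}\,\mathcal F$, because $s^3p^3\le R$. Since
$\sum_\nu m_\nu\le6$, the second part of \eqref{step3} follows.

\emph{Step 4: all bins at once.} Let $\zeta_y$ be the supremum of
$|\langle\eta,t(f)-t'(f)\rangle|$ over the unit vectors $f$ supported on
$\Gamma_y$. By \eqref{step3}, $\zeta_y$ and $\|Y_y\|$ differ by at most
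$6\zeta$. So \eqref{step1} and \eqref{step2} give
$\E\zeta_y\le C\sigma\sqrt{\ln R}$. Apply \eqref{tal1} with
$v=8\sigma/\sqrt s$ to each of the at most $D^4$ sets $\Gamma_y$. We find
\[
\E\max_y\zeta_y\le C\sigma\sqrt{\ln R}+C\sigma\sqrt{\ell/s}
\le C\sigma\sqrt{\ln R}.
\]
Finally, $\|Y\|\le1+6\zeta+\max_y\zeta_y$.
\end{Proof}

We can now finish. By the preceding lemmas and Markov's inequality, with
probability at least $1-C/\ell$ the pair $(\alpha,\theta)$ satisfies (A), (B)
and (E), and the conditional probability that (C) or (D) fails is at most
$\ell^{-4}$. Fix such a pair. The matrices $A_b$ are then i.i.d.\ with
$0\le A_b\le2I$. Averaging over $\beta_b$ and using \eqref{size}, we get
\[
\sum_b\E A_b=\big(1+O(\ell^{-3/2})\big)L\cdot I .
\]
By \eqref{size} and \eqref{chernoff}, (F) fails with probability at most $1/D$.
We have $\|Y\|\le\ell^4$ on (F), and $\|Y\|\le2M\le D$ always. So the outcomes
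not covered by Proposition \ref{rad} contribute at most $2$ to $\E\|Y\|$. For
$\delta=\|\sum_b(A_b-\E A_b)\|$, symmetrization gives
\[
\E\delta\le2\E\|Y\|\le C\sqrt{\ln R}\,\sqrt{L+\E\delta}.
\]
Now $\ln R=51as\ln\ell\le L$, and so $\E\delta\le C\sqrt{L\ln R}$. Use
\eqref{tal2} with $x=\ln R$, and recall that $\varepsilon\ge1/\ell$. If $C_1$
is large enough, then with probability at least $1-1/R$,
\begin{equation}\label{smooth}
\Big\|\sum_bA_b-L\cdot I\Big\|\le\varepsilon L/4 .
\end{equation}

Apply \eqref{smooth} to two admissible functions $w_-\le1_{[0,1/2]}\le w_+$.
The matrix $D^{-1}U^*U$ lies between the two corresponding sums, so
$\|D^{-1}U^*U-L\cdot I\|\le\varepsilon L/4$. Taking the trace gives
$|n-LD|\le\varepsilon LD/4$. Hence
\[
\|n^{-1}U^*U-I\|\le\frac{\varepsilon/2}{1-\varepsilon/4}<\varepsilon .
\]

It remains to consider the replacement rule. We have just seen that
$0<n\le2LD$. Every block has at most $\#\{u:|u|_\theta\le1\}$ points, and this
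number has mean at most $\ell^{O(s)}D/Q$. So it exceeds $D/\ln D$ with
probability at most $1/\ell$. Theorem \ref{main} is proved.

\section{The Lower Bound Revisited}\label{S4}

We now show that no choice of patterns lowers the exponent $1/2$.

\begin{Theorem}\label{lower}
For every $\kappa\ge1$ there are $c_\kappa>0$ and $D_\kappa$ with the
following property. Let $D\ge D_\kappa$ and $d\ge1$, and consider a shifted
design (with patterns of at most $D/\ln D$ points) for which almost surely
\[
n\le c_\kappa\,\frac{D\sqrt{\ln D}}{(\ln\ln D)^{3/2}} .
\]
Then for some $\Gamma\subset\Z^d$ of size $D$ the condition number of $U^*U$
exceeds $\kappa$ with probability at least $1/3$.
\end{Theorem}

Thus, for fixed $\kappa>1$, the least size of a shifted design that achieves
condition number at most $\kappa$ with probability $3/4$ for each $\Gamma$ is
$D(\ln D)^{1/2+o(1)}$. The two bounds differ by a factor of order
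$(\ln\ln D)^{5/2}$.

\subsection{Proof of Theorem \ref{lower}}

Let $d=1$. The \emph{additive energy} $\mathcal E(X)$ of a finite set
$X\subset\T$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $X$. Patterns
of small energy will leave gaps. Patterns of large energy are all defeated by
one spectrum, as the following deterministic statement shows.

\begin{proposition}\label{kakeya}
There is $c_0>0$ such that for every large $D$ some $\Gamma^*\subset\Z$ of size
$D$ has the following property. If a list of $n\le D\ln D$ points contains a
set $X$ with
\[
\mathcal E(X)\ge D^3\exp\big(-c_0\sqrt{\ln D}\,(\ln\ln D)^{-3/2}\big),
\]
then for the spectrum $\Gamma^*$ the condition number of $U^*U$ is at least
$\ln D$.
\end{proposition}

We quote two results, for $\Theta\ge2$. The Balog--Szemer\'edi--Gowers theorem
\cite{TV} says that if $\mathcal E(X)\ge|X|^3/\Theta$, then some $X'\subset X$
has $|X'|\ge\Theta^{-C}|X|$ and $|X'+X'|\le\Theta^C|X'|$.

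A \emph{convex coset progression} of dimension $r$ is a set
$\mathcal P=G+\varphi(\Z^r\cap\mathcal K)$, where $G$ is a finite subgroup,
$\varphi$ is a homomorphism, and $\mathcal K$ is a symmetric convex body.
Raghavan \cite[Theorem 1.4]{Ra} proved the following. If
$|X'+X'|\le\Theta|X'|$, then $X'$ is covered by at most $e^f$ translates of a
convex coset progression of dimension at most $f$ and size at most $e^f|X'|$,
where $f=C\ln(3\Theta)\ln\ln(3\Theta)$.

By the usual volume argument, $\Z^r\cap m\mathcal K$ is covered by $(2m+1)^r$
translates of $\Z^r\cap\mathcal K$. So the $m$-fold sumset of $\mathcal P$
satisfies
\begin{equation}\label{growth}
|m\mathcal P|\le(2m+1)^r|\mathcal P| .
\end{equation}

\begin{Proof}
For a small constant $c_1>0$ put
\[
\varrho=c_1\sqrt{\ln D/\ln\ln D},\qquad H=\lceil e^{2\varrho}\rceil,\qquad
B=De^{8\varrho^2}.
\]
Following \cite[Section 5]{GR}, we first construct a spectrum that contains an
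$H$-term progression of every difference $k\le B$. Let $\Pi$ be the product of
the first $\nu$ odd primes, with $\nu$ minimal such that $\Pi\ge B$.
Chebyshev's estimates give $\nu\ge c\ln D/\ln\ln D$ and $\Pi\le CB\ln D$. Let
$y_k\in[0,\Pi)$ be the residue of $k^2$ modulo $\Pi$, and consider
\[
\{y_k+tk:1\le k\le\Pi,\ 0\le t<H\}\subset[0,H\Pi).
\]
For fixed $t$, the polynomial $k^2+tk$ takes $(q+1)/2\le2q/3$ values modulo an
odd prime $q$. So this set has at most $H^2(2/3)^\nu\Pi$ elements, which is at
most $D$ if $c_1$ is small. Enlarge it to a set $\Gamma^*$ of size $D$.

Now let $X$ be as in the statement. We have
$\mathcal E(X)^{1/3}\le|X|\le D\ln D$. If $c_0$ is small in terms of $c_1$, the
two quoted results give a point $x_0$ and a convex coset progression
$\mathcal P$ of dimension at most $\varrho$ such that
\[
|\mathcal P|\le e^\varrho D,\qquad|X_0|\ge e^{-\varrho}D,\qquad
\text{where }X_0=(X-x_0)\cap\mathcal P .
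\]
Let $\mathcal Q=\mathcal P+[-1/B,1/B]$. Its measure is at least $2/B$. By
\eqref{growth}, its $H^3$-fold sumset has measure at most
$\exp(6\varrho^2+O(\varrho)-8\varrho^2)\le1/2$. So for some $1\le m<H^3$ the
set $S=m\mathcal Q$ satisfies
\[
|S|\le1/2,\qquad|S+\mathcal Q|\le(1+\eta)|S|,\qquad
\eta=\frac{2\ln B}{H^3}=o(H^{-2}).
\]
For $x\in\mathcal Q$, both $S$ and $S+x$ lie in $S+\mathcal Q$. Parseval's
identity therefore gives
\[
\sum_{k\ne0}|\widehat{1_S}(k)|^2|e(kx)-1|^2\le2\eta|S|,\qquad
\sum_{k\ne0}|\widehat{1_S}(k)|^2\ge|S|/2 .
\]
Average the first inequality over $X_0$ and over $[-1/B,1/B]$. We find an
integer $k\ge1$ with
\[
\frac1{|X_0|}\sum_{x\in X_0}|e(kx)-1|^2
+\frac B2\int_{-1/B}^{1/B}|e(ky)-1|^2dy\le8\eta .
\]
The second term is at least $1$ when $k\ge B$, so $k<B$. By the first term, at
least half of the $x\in X_0$ satisfy $|e(kx)-1|\le4\sqrt\eta\le1/(2H)$. The
polynomial
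\[
H^{-1/2}\sum_{t=0}^{H-1}e\big((y_k+tk)(x-x_0)\big)
\]
has norm one and spectrum in $\Gamma^*$. Its modulus is at least $\sqrt H/2$ at
$|X_0|/2$ or more sampling points. Thus
$\lambda_{\max}\ge H|X_0|/8\ge e^\varrho D/8$, whereas
$\lambda_{\min}\le n\le D\ln D$.
\end{Proof}

We now derive Theorem \ref{lower}. Choose $h=C\kappa$ so that the bound in
Lemma \ref{gap}(a) exceeds $\kappa$. Put $c_\kappa=c_0/(12h)$ and
$L=c_\kappa\sqrt{\ln D}\,(\ln\ln D)^{-3/2}$, so that $n\le LD$. The group
generated by the points of the patterns is finitely generated. It therefore
becomes torsion-free when multiplied by a large factorial. After such a
dilation we may assume that it is torsion-free with probability at least
$0.99$.

Call an outcome of the patterns \emph{structured} if some $P_b$ contains a
point more than $\kappa L$ times, or if the set underlying some $P_b$ has
energy at least $D^3e^{-12hL}$. In the first case
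$\lambda_{\max}>\kappa LD\ge\kappa\lambda_{\min}$ for every spectrum. In the
second case Proposition \ref{kakeya} applies. So if the patterns are structured
with probability at least $1/3$, the spectrum $\Gamma^*$ proves the theorem.

Otherwise, with probability at least $0.65$, the patterns are not structured
and generate a torsion-free group. Fix such an outcome. The number of
solutions of $x_1+x_2=x_3+x_4$ in $P_b$, counted with multiplicity, is at most
\[
(\kappa L)^4\min\{|P_b|^3,D^3e^{-12hL}\}\le(\kappa L)^4|P_b|^2De^{-4hL}.
\]
Multiply all points by an integer $u$ drawn uniformly from $\{1,\dots,u_0\}$.
The shifts $u\beta_b$ are again independent and uniform. Since there is no
torsion, for each $k\ne0$ the mean of $|\sum_{x\in P_b}e(kux)|^4$ tends to the
above number of solutions as $u_0\to\infty$. So the quantities $\nu_b$ of Lemma
\ref{gap}(b), formed for the dilated patterns, satisfy
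\[
\limsup_{u_0\to\infty}\ e^{hL}\,\E_u\sum_b\nu_b
\le h^{3/2}\kappa^2L^3e^{-hL}.
\]
The right side tends to zero as $D\to\infty$. So do $m_b\le h/\ln D$ and
$\mu\le h^2L/\ln D$. By Lemma \ref{gap}(b) and Fatou's lemma, there is a fixed
$u$ for which the dilated design misses an arc of length $h/D$ with probability
at least $1/2$. By Lemma \ref{gap}(a), the spectrum $\{u,2u,\dots,Du\}$ has the
required property. Theorem \ref{lower} is proved.

\begin{remark}
The exponent $1/2$ in Theorem \ref{lower} relies on the preprint \cite{Ra}.
With the earlier bound $f=O(\ln^{3+o(1)}(2\Theta))$ of Sanders \cite{Sa}, the
same proof gives the lower bound $D(\ln D)^{1/6-o(1)}$. Theorems \ref{indep}
and \ref{main} use neither result.
\end{remark}

\begin{remark}
Proposition \ref{kakeya} holds for arbitrary point sets. The independent
shifts were used only to deduce gaps from small energy. We do not know whether
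Theorem \ref{lower} extends to all designs.
\end{remark}

\end{document}
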